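\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
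\newtheorem{assumption}{Assumption}

\title{Stochastic Elimination for Affine Monotone Inclusions:\\
Sample Complexity Without the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples, as opposed to operator evaluations, are needed to solve a stochastic affine monotone inclusion in $\rr^d$, when each sample can be evaluated at many points and only the mean operator is monotone. Existing methods reach operator norm $\epsilon$ with $\widetilde\co(\frac{\sigma^2}{\epsilon^2}+\frac{LD}{\epsilon})$ samples, where $\sigma^2$ is the variance, $L$ the Lipschitz constant, and $D$ the initial distance. We show that $\co(\frac{\sigma^2}{\epsilon^2}+\log^5 d)$ samples suffice, whatever the value of $L$. When $\sigma$ is of order $\epsilon/\log^3 d$, we reduce this to $\co(\log d\,(\log\log d)^2)$, and we prove that $\Omega(\log d/\log\log d)$ samples are necessary once $LD/\epsilon\ge\log d$. Without monotonicity, $\Omega(\sqrt d\,\sigma^2/\epsilon^2)$ samples are necessary.
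\end{abstract}

\section{Introduction}\label{sec:intro}

Many equilibrium problems in machine learning ask for a zero of an affine monotone operator $F(u)=A(u-u^*)$ that is known only through unbiased samples $\hF(\cdot,z)$. Quadratic games, robust least squares, and policy evaluation with linear features are examples. The individual samples need not be monotone, and in policy evaluation they usually are not.

In their study of stochastic Halpern iteration, \citet{cai2022} use a \emph{multi-point oracle}, which evaluates one sample $z$ at any number of points. They charge for every evaluation, and their algorithms use at most two points per sample. When data are scarce, the natural cost is instead the number of samples. The distinction is sharpest for affine operators, such as the one in their experiments, because $d+1$ evaluations then reveal a sample completely. The term $LD/\epsilon$ in the known bounds pays for exploring the operator one point at a time. Must it still be paid in samples when every sample is seen in full?

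The difficulty is that a variance bound controls the error $E=\hA-A$ of a sampled matrix from one side only. It bounds $\ee[E^\top E]$, while $\ee[EE^\top]$ can be $d$ times larger. Hence $A$ cannot be estimated in operator norm, and solving the averaged system can take $\sqrt d$ times too many samples (Remark~\ref{rem:plugin}).

\subsection{Contributions}

We show that the term $LD/\epsilon$ can be replaced by a power of $\log d$, and that it cannot be replaced by a constant. Let $n^*$ be the number of samples needed to find $u$ with $\|F(u)\|\le\epsilon$.

First, for every $L$,
\[
n^*=\co\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma}{\epsilon}\log^{5/2}d+\log^2d\Big)
\]
(Theorem~\ref{thm:main}). The algorithm uses only standard dense linear algebra. The leading term is the cost of estimating a mean, with no logarithmic factor, so the bound is optimal up to a constant when $\sigma\ge\epsilon\log^{5/2}d$. Under sharpness the method extends to nonlinear operators, and $L$ is then replaced by the Lipschitz constants of the noise and of the nonlinear part (Theorem~\ref{thm:sharp}).

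Second, $n^*=\co(\log d\,(\log\log d)^2)$ when $\sigma\le c\epsilon/\log^3d$ (Theorem~\ref{thm:low}).

Third, every algorithm, regardless of its running time, needs
\[
\Omega\Big(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{LD}{\epsilon},\ \frac{\log d}{\log\log d+\log(1+\epsilon/\sigma)}\Big\}\Big)
\]
samples, even for cocoercive operators (Corollary~\ref{cor:lower}). The second bound is therefore optimal up to a factor $(\log\log d)^3$ when $\sigma\ge\epsilon/\mathrm{polylog}(d)$ and $LD/\epsilon\ge\log d$. Monotonicity is essential: without it, the dependence on $d$ is polynomial (Proposition~\ref{prop:nonmono}).

To our knowledge, these are the first guarantees under a variance bound alone that depend polynomially on neither $L$ nor $d$. They save samples at the cost of up to $d+1$ evaluations per sample.

\subsection{Techniques}

Although $A$ cannot be estimated, most of its \emph{equations} can. The one-sided variance bound prevents many independent errors from being large along a common input direction. Consequently, whenever $\co(\log d)$ samples agree on a linear combination of rows, they are approximately correct on it. A trace bound shows that they agree on most of the row space. We eliminate these equations and repeat, with fresh samples, on their solution space, whose dimension is a fraction of the previous one. Each round perturbs a different set of equations, so the errors add in squares and are never multiplied by $\|A\|$. Using this solver inside an averaged extragradient method removes the logarithms from the leading term.

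The solver has $\log d$ rounds of $\log d$ samples each. To approach the lower bound, we run all rounds concurrently on one stream. Each round accepts its equations provisionally and withdraws those that later samples discredit. The withdrawals must shrink exponentially in dimension, although every new sample may disagree with the earlier ones on a large subspace. We achieve this with a matrix analogue of a quantile, whose empirical and population versions are comparable outside a subspace of exponentially small expected dimension.

The lower bound hides a sign at the root of a tree. Each sample is accurate at every fixed point, yet reveals only one label on each path from the root to a leaf.

\subsection{Related work}

\paragraph{Stochastic monotone inclusions.} The $\co(\epsilon^{-3})$ bound of \citet{cai2022} was improved to $\widetilde\co(\sigma^2/\epsilon^2+LD/\epsilon)$ by \citet{chen2024}; see also \citet{lee2026} and \citet{yoon2026}. Under $\mu$-strong monotonicity, distance $\epsilon$ is reached with $\co(\frac{\sigma^2}{\mu^2\epsilon^2}+\frac L\mu\log\frac D\epsilon)$ samples \citep{kotsalis2022}. These results cover nonlinear operators. Their dependence on $L$ is unavoidable when evaluations are counted, already for noiseless affine problems \citep{park2022}. Our hard instance spreads a shift operator, as used in that lower bound, over a tree.

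\paragraph{Samples versus evaluations.} The closest work is that of \citet{foster2019}, who separated the two costs in convex optimization. They make the gradient small with $\co(\frac{\sigma^2}{\epsilon^2}\log^3\frac{LD}{\epsilon})$ samples, assuming that \emph{every} sampled function is convex, and ask whether this assumption can be dropped. Matrix concentration inequalities and robust matrix estimators \citep{tropp2012,minsker2018} need no convexity, but their guarantees involve the variance on both sides.

\paragraph{Sources of the tools.} Trusting the low-variance eigenspace and recursing on the rest is the idea behind the robust mean estimator of \citet{lai2016}. Here the recursion also shrinks the domain, and this is what makes the noisy rows accurate. Our outer iteration is a stochastic Newton proximal extragradient method \citep{solodov1999,monteiro2010}, averaged as in \citet{polyak1992}. The equation defining our matrix quantile is a regularized relative of M-estimators of scatter \citep{maronna1976,tyler1987}, and its analysis borrows the intrinsic dimension argument of \citet{minsker2017}. The depth-one case of our lower bound is akin to the double sampling problem in reinforcement learning \citep{baird1995}.

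\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. We write $P_U$ for the orthogonal projection onto a subspace $U$. The letters $c,C$ denote absolute positive constants, and $d\ge16$.

\paragraph{Operators and samples.} An operator $F$ is monotone if $\innp{F(u)-F(v),u-v}\ge0$ for all $u,v$, and $\frac1L$-cocoercive if this inner product is at least $\frac1L\|F(u)-F(v)\|^2$. We consider unconstrained problems with initial point $u_0$, and write $\xi(u)=\hF(u,z)-F(u)$ for the noise.

\begin{assumption}[Affine samples, monotone mean]\label{as:affine}
Each $\hF(\cdot,z)$ is affine, with matrix $\hA$. The mean $F=\ee\hF(\cdot,z)$, with matrix $A$, is monotone and has a zero $u^*$ with $\|u^*-u_0\|\le D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
$\ee\|\xi(u)\|^2\le\sigma^2$ whenever $\|u-u_0\|\le D$, where $\sigma>0$.
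\end{assumption}
\begin{assumption}[Lipschitz in expectation]\label{as:lip}
$\ee\|\hF(u,z)-\hF(v,z)\|^2\le L^2\|u-v\|^2$ for all $u,v$.
\end{assumption}

We bound the variance on a ball because a global bound would force $\hA=A$. Our upper bounds do not use Assumption~\ref{as:lip}. The \emph{sample complexity} $n^*$ is the least $n$ for which some algorithm, given the parameters and $n$ independent samples in full, returns $u$ with $\|F(u)\|\le\epsilon$ with probability at least $9/10$ on every instance.

\paragraph{Reduction to null vectors.} Call a random matrix $\hM$ an \emph{$\eta$-copy} of $M$ if $\ee\hM=M$ and $\ee\|(\hM-M)x\|^2\le\eta^2\|x\|^2$ for every fixed $x$. Averaging Assumption~\ref{as:var} over $u_0\pm De$, for a unit vector $e$, gives
\[
\ee\|\xi(u_0)\|^2+D^2\,\ee\|(\hA-A)e\|^2\le\sigma^2 .
\]
Thus $\hA$ is a $\frac\sigma D$-copy of $A$. By the Minkowski and Cauchy--Schwarz inequalities, the $d\times(d+1)$ matrix $[\hA+\lambda I,\ \hF(u_0,z)/D]$ is also a $\frac\sigma D$-copy of its mean, for any $\lambda$.

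\begin{lemma}\label{lem:reduce}
Let $A$ be monotone, $g\in\rr^d$, $\lambda,\rho>0$, and $\theta<1$. If $(x,\alpha)\in\rr^d\times\rr$ is a unit vector with $\|(A+\lambda I)x+\alpha g/\rho\|\le\theta\lambda$, then $\alpha\neq0$, and $h=\rho x/\alpha$ satisfies
\begin{equation}\label{eq:relative}
\|(A+\lambda I)h+g\|\le\theta\lambda(\|h\|+\rho).
\end{equation}
Under Assumption~\ref{as:affine}, if $g=F(u_0)$, $\rho=D$, and $\theta=\frac12$, then $\|F(u_0+h)\|\le8\lambda D$.
\end{lemma}
\begin{proof}
Monotonicity gives $\|(A+\lambda I)y\|\ge\lambda\|y\|$ for all $y$. This excludes $\alpha=0$, and rescaling gives~\eqref{eq:relative}. For the last claim, take $y=h-h^*$ with $h^*=u^*-u_0$. Since $Ah^*=-g$, we get $\|h-h^*\|\le\frac12(\|h\|+D)+D$, so $\|h\|\le5D$. Then~\eqref{eq:relative} gives $\|Ah+g\|\le3\lambda D+5\lambda D$.
\end{proof}

\paragraph{Matrix concentration.} We use two results of \citet[Lemma~3.4 and Theorem~1.1]{tropp2012} on independent bounded symmetric $N\times N$ matrices $X_i$. First,
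\begin{equation}\label{eq:cgf}
\textstyle\ee\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\ee e^{X_i}).
\end{equation}
Second, if $0\preceq X_i\preceq I$ and $\sum_i\ee X_i\preceq aI$, then
\begin{equation}\label{eq:chernoff}
\textstyle\pp[\|\sum_iX_i\|\ge t]\le N(ea/t)^t\qquad\text{for } t\ge a.
\end{equation}

\section{Stochastic Elimination}\label{sec:elim}

Every $d\times(d+1)$ matrix $M$ has a null vector. In this section we find an approximate one from copies of $M$, with no assumption on $M$ itself. The first step is to bound the error of an average by the disagreement among its terms, which is observable.

\begin{lemma}\label{lem:agree}
Let $E_1,\dots,E_{2k}$ be independent $d\times(d+1)$ matrices with $\ee[E_i^\top E_i]\preceq\eta^2I$, and let $m\ge2$. Let $\bar E$ be their average and $V=\frac1{2k}\sum_i(E_i-\bar E)(E_i-\bar E)^\top$. With probability at least $1-(d+1)(2e/m)^k$,
\[
\bar E\bar E^\top\preceq4V+4m\eta^2I .
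\]
\end{lemma}
\begin{proof}
Let $P_i$ project onto the right singular vectors of $E_i$ with singular value above $\sqrt m\,\eta$. Then $P_i\preceq E_i^\top E_i/(m\eta^2)$, so $\ee P_i\preceq I/m$. By~\eqref{eq:chernoff}, $\sum_i(I-P_i)\succeq kI$ with the stated probability. On this event, since $\|(I-P_i)E_i^\top\|^2\le m\eta^2$, every $w$ satisfies
\[
\|\bar E^\top w\|^2\le\frac1k\sum_i\|(I-P_i)\bar E^\top w\|^2\le\frac2k\sum_i\Big(m\eta^2\|w\|^2+\|(E_i-\bar E)^\top w\|^2\Big).\qedhere
\]
\end{proof}

Algorithm~\ref{alg:elim} maintains a space $R_j$ of remaining equations and a space $K_j$ of candidate vectors, with one more unknown than equations. The space $K_j$ exists because round $j$ imposes only $\dim R_{j-1}-\dim R_j$ homogeneous constraints.

\begin{algorithm}[ht]
\caption{Stochastic Elimination}\label{alg:elim}
\textbf{Input:} i.i.d.\ $\eta$-copies of $M\in\rr^{d\times(d+1)}$, number of rounds $k$, threshold $m\ge4e$\;
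\textbf{Initialize:} $R_0=\rr^d$, $K_0=\rr^{d+1}$\;
\For{$j=1:k$}{
Draw $2k$ fresh copies, set $N_i=P_{R_{j-1}}\hM_iP_{K_{j-1}}$, and let $\bar N$ be the average of the $N_i$\;
$V=\frac1{2k}\sum_i(N_i-\bar N)(N_i-\bar N)^\top$\;
$R_j=$ span of the eigenvectors of $V$ with eigenvalue above $m\eta^2$, \ $G_j=R_{j-1}\cap R_j^\perp$\;
$K_j=$ a subspace of $\{x\in K_{j-1}:P_{G_j}\bar Nx=0\}$ of dimension $\dim R_j+1$\;
}
\textbf{Return:} a unit vector $x\in K_k$
\end{algorithm}

\begin{theorem}\label{thm:elim}
Algorithm~\ref{alg:elim} uses $2k^2$ copies. With probability at least $1-(d+1)(4e/m)^k$, its output satisfies $\|Mx\|\le\sqrt{8km}\,\eta$. In particular, for $m=32$ we have $\|Mx\|\le16\sqrt k\,\eta$ with probability at least $1-(d+1)e^{-k}$.
\end{theorem}
\begin{proof}
Condition on the rounds before $j$ and put $E_i=P_{R_{j-1}}(\hM_i-M)P_{K_{j-1}}$, so that $N_i-\bar N=E_i-\bar E$. The range of $V$ lies in $R_{j-1}$, hence $R_j\subseteq R_{j-1}$. Moreover,
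\[
\ee\tr V\le\ee\|E_1\|_F^2\le\eta^2\dim K_{j-1}=\eta^2(\dim R_{j-1}+1).
\]
Thus $\ee\dim R_j\le\frac2m\dim R_{j-1}$, which also holds if $R_{j-1}=\{0\}$. It follows that $R_k=\{0\}$ except with probability $d(2/m)^k$.

Suppose that $R_k=\{0\}$ and that the event of Lemma~\ref{lem:agree} holds in every round. This fails with probability at most $(k+1)(d+1)(2e/m)^k\le(d+1)(4e/m)^k$. In round $j$ we then have $\|P_{G_j}\bar E\|^2\le8m\eta^2$, and $x\in K_j$ gives $P_{G_j}Mx=-P_{G_j}\bar Ex$. The spaces $G_j$ form an orthogonal decomposition of $\rr^d$, so $\|Mx\|^2\le8km\eta^2$.
\end{proof}

Together with Lemma~\ref{lem:reduce}, this already gives $\|F(u)\|=\co(\sigma\sqrt{\log d})$ from $\co(\log^2d)$ samples. The next two sections improve the dependence on the noise, and Section~\ref{sec:low} improves the number of samples.

\section{Affine Monotone Setup}\label{sec:affine}

Feeding minibatch averages to Algorithm~\ref{alg:elim} leads to a leading term of order $\frac{\sigma^2}{\epsilon^2}\log^3d$. To remove the logarithms, we use elimination only to approximate a resolvent, and follow it by an unbiased correction. We state the step under a more general assumption, needed in Section~\ref{sec:sharp}.

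\begin{assumption}[Nearly affine operator]\label{as:near}
The mean $F$ is monotone and has a zero $u^*$ with $\|u^*-u_0\|\le D$. Both $F$ and the samples are differentiable at $u_0$, with Jacobians $A$ and $\hA$, and $u\mapsto F(u)-Au$ is $L_1$-Lipschitz. For some $\sigma_*,\eta>0$, we have $\ee\|\xi(u^*)\|^2\le\sigma_*^2$ and $\ee\|\xi(u)-\xi(v)\|^2\le\eta^2\|u-v\|^2$ for all $u,v$.
\end{assumption}

Here $A$ is monotone. Also, $\hA$ is an $\eta$-copy of $A$, because the difference quotients of $\xi$ are centered and bounded in $L^2$. Assumptions~\ref{as:affine} and~\ref{as:var} imply Assumption~\ref{as:near} with $L_1=0$, $\sigma_*=\sigma$, and $\eta=\sigma/D$. We call $F$ \emph{$\mu$-sharp} if $\innp{F(u),u-u^*}\ge\mu\|u-u^*\|^2$ for all $u$. Every monotone $F$ is $0$-sharp.

\begin{algorithm}[ht]
\caption{Extragradient Step with Elimination}\label{alg:step}
\textbf{Input:} $u\in\rr^d$, $\lambda>0$, positive integers $k$ and $b$\;
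\textbf{Initialize:} $S=2k^2b$, $\rho=\sigma_*/(\lambda\sqrt S)$\;
$g=$ average of $\hF(u,z)$ over $S$ fresh samples\;
Run Algorithm~\ref{alg:elim} with $k$ rounds and $m=32$ on $[A+\lambda I,\ g/\rho]$, forming each $\frac{\eta}{\sqrt b}$-copy from the average of $b$ fresh matrices $\hA$, and let $(x,\alpha)$ be its output\;
$h=\rho x/\alpha$ (or $h=0$ if $\alpha=0$), \ $v=u+h$\;
$\tilde g=$ average of $\hF(v,z)$ over $S$ fresh samples\;
\textbf{Return:} $v$ and $u^+=u-\tilde g/\lambda$
\end{algorithm}

One step uses $3S$ samples. The proofs of the next two results are in Appendix~\ref{app:affine}.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:near} hold, let $F$ be $\mu$-sharp with $\mu\ge0$, and let $\lambda\ge\max\{8\mu,8L_1,128\eta\sqrt{k/b}\}$. There is an event $\cs$ of probability at least $1-(d+1)e^{-k}$, determined before $\tilde g$ is drawn, such that
\[
\ee\Big[\one_\cs\Big(\|u^+-u^*\|^2+\frac12\|h\|^2\Big)\Big]\le\Big(1-\frac\mu\lambda\Big)\|u-u^*\|^2+\frac{10(\sigma_*^2+\eta^2\|u-u^*\|^2)}{\lambda^2S}.
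\]
\end{lemma}

For an affine map, the Halpern iterates with the usual weights are the running averages of the plain iterates. Averaging plays the same role below.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:affine} and~\ref{as:var} hold, and set
\begin{gather*}
k=\lceil2\log(d+1)\rceil+12,\qquad X=\frac{1600\,\sigma\sqrt k}{\epsilon},\qquad T=\min\{k^3,\lceil X\rceil\},\\
b=\lceil X^2/T^2\rceil,\qquad\lambda=\frac{128\,\sigma}{D}\sqrt{k/b}.
\end{gather*}
For $t=0,\dots,T-1$, let $(v_t,u_{t+1})$ be the output of Algorithm~\ref{alg:step} at $u_t$. Then $\bar v=\frac1T\sum_tv_t$ satisfies $\|F(\bar v)\|\le\epsilon$ with probability at least $9/10$. The number of samples is
\[
\co\Big(\frac{\sigma^2}{\epsilon^2}+\frac\sigma\epsilon\log^{5/2}d+\log^2d\Big)=\co\Big(\frac{\sigma^2}{\epsilon^2}+\log^5d\Big).
\]
\end{theorem}

\section{Nonlinear Operators Under a Sharpness Condition}\label{sec:sharp}

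When $\mu>0$, Lemma~\ref{lem:step} is a contraction. No averaging is needed, so $F$ need not be affine. Running Algorithm~\ref{alg:step} in stages with growing batches gives the following bound, proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:near} hold, let $F$ be $\mu$-sharp with $\mu>0$, and let $\epsilon\le D$. Using values of the samples and their Jacobians at $u_0$, one can find $u$ with $\|u-u^*\|\le\epsilon$, with probability at least $9/10$, from
\[
\co\Big(\frac{\sigma_*^2}{\mu^2\epsilon^2}+\Big(\frac{\eta^2}{\mu^2}+\frac{L_1}{\mu}k^2+k^5\Big)\log\frac{5D}{\epsilon}\Big)
\]
samples, where $k=\co\big(\log\big(d(1+\frac{L_1}\mu)\log\frac{5D}\epsilon\big)\big)$.
\end{theorem}

The unknown linear part $A$ may be arbitrarily ill-conditioned without affecting this bound.

\section{Fewer Samples Under Low Noise}\label{sec:low}

We now let all rounds of elimination share one stream $\hM_1,\hM_2,\dots$ of i.i.d.\ $\eta$-copies. The proofs are in Appendix~\ref{app:low}.

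\subsection{Matrix Quantiles}

Let $X$ be a random matrix with $d$ rows and $\ee\|X\|_F^2<\infty$, and let $\gamma>0$. The map
\[
\Sigma\mapsto I+\gamma^{-1}\,\ee\big[X(I+X^\top\Sigma^{-1}X)^{-1}X^\top\big]
\]
is continuous and increasing on $\{\Sigma\succeq I\}$, and it is bounded by $I+\gamma^{-1}\ee[XX^\top]$. Its iterates from $I$ therefore increase to a fixed point, which we call the \emph{$\gamma$-quantile} of $X$. With $Q(\Sigma,X)=\Sigma^{-1/2}X(I+X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1/2}$, the quantile satisfies
\begin{equation}\label{eq:quantile}
\ee\,Q(\Sigma,X)=\gamma(I-\Sigma^{-1}),\qquad I\preceq\Sigma\preceq I+\gamma^{-1}\ee[XX^\top].
\end{equation}
The matrix $Q$ lies between $0$ and $I$, and acts as a smoothed indicator of the directions in which $XX^\top$ exceeds $\Sigma$. An \emph{empirical} quantile is the quantile of the uniform distribution on a sample. Let $\pos(\cdot)$ count the positive eigenvalues of a symmetric matrix.

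\begin{lemma}\label{lem:quantile}
\emph{(i)} If $X$ is a $1$-copy of $\Delta$ and $\Sigma$ is its $\gamma$-quantile with $\gamma\le\frac12$, then $\Delta\Delta^\top\preceq4\Sigma$.

\emph{(ii)} Let $0<\zeta\le1$ and $r\ge16/\zeta^2$. Let $\Sigma_1$ be a $(\gamma+\zeta)$-quantile and $\Sigma_2$ a $\gamma$-quantile, where one is the quantile of $X$ and the other is the empirical quantile of $r$ independent draws of $X$. Then
\[
\ee\pos(\Sigma_1-2\Sigma_2)\le3e^{-r\zeta^2/16}\,\ee\|X\|_F^2 .
\]
\end{lemma}

\subsection{Concurrent Elimination}

Fix an integer $J\ge0$ and $p\in(0,1]$, and set
\[
\delta=\eta/\sqrt p,\qquad\zeta=\frac1{8(J+1)},\qquad\gamma_i=\frac14+2i\zeta,\qquad r_i=\frac{16\cdot2^i}{\zeta^2}\qquad(0\le i\le J).
\]
A \emph{block opened at time $\tau$} is a subspace $Z\subseteq\rr^{d+1}$ determined by $\hM_1,\dots,\hM_{\tau-1}$. Its \emph{value} is $\hM_\tau P_Z$, a provisional estimate of $MP_Z$. Later samples test this value. Let $\hS_i$ be the empirical $\gamma_i$-quantile of the matrices $(\hM_t-\hM_\tau)P_Z/\delta$ for $\tau<t\le\tau+r_i$, and let $\hS_{-1}=I$. At time $\tau+r_i$, the block \emph{flags} the span of the eigenvectors of $\hS_i-4\hS_{i-1}$ with positive eigenvalue. The block is \emph{sound} if
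\[
\|P_Z(M-\hM_\tau)^\top w\|\le6\cdot2^J\delta\|w\|
\]
for every $w$ orthogonal to its $J+1$ flagged spaces.

\begin{lemma}\label{lem:block}
Given the samples before time $\tau$, the space flagged at time $\tau+r_i$ has expected dimension at most $12p\,e^{-2^{i-1}}\dim Z$, and the block is sound except with probability $6p\,e^{-2^J}\dim Z$.
\end{lemma}

Algorithm~\ref{alg:conc} has $k$ levels, one for each round of Algorithm~\ref{alg:elim}. Level $j$ stores the sum $Y_j$ of its blocks, the sum $N_j$ of their values, and the sum $B_j$ of the spaces they have flagged.

\begin{algorithm}[ht]
\caption{Concurrent Stochastic Elimination}\label{alg:conc}
\textbf{Input:} stream $\hM_1,\hM_2,\dots$, parameters $k,J,p,T$\;
\textbf{Initialize:} $R_0=\rr^d$, $K_0=\rr^{d+1}$, and for $j\ge1$: $Y_j,B_j,R_j=\{0\}$, $N_j=0$, $K_j=\mathrm{span}(e_1)$\;
\For{$t=1:T$}{
At each level $j$, open the block $(Y_j+K_{j-1})\cap Y_j^\perp$ if it is nonzero\;
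Read $\hM_t$ and update all $Y_j$, $N_j$, $B_j$\;
\For{$j=1:k$}{
$R_j=P_{R_{j-1}}(B_j)$, \ $G_j=R_{j-1}\cap R_j^\perp$, \ $U_j=\{x\in K_{j-1}:P_{G_j}N_jx=0\}$\;
$K_j=$ a subspace of $U_j$ of dimension $\dim R_j+1$ whose intersection with the previous $K_j$ has the largest possible dimension\;
}}
\textbf{Return:} a unit vector $x\in K_k$
\end{algorithm}

A flag at one level moves the candidate spaces of the later levels, which must then open new blocks. The proof shows that these cascades end quickly.

\begin{theorem}\label{thm:low}
For suitable parameters depending only on $d$, Algorithm~\ref{alg:conc} reads $T=\co(\log d\,(\log\log d)^2)$ copies, and $\|Mx\|\le C\eta\log^3d$ with probability at least $9/10$. Consequently, if $\sigma\le c\epsilon/\log^3d$, then $n^*=\co(\log d\,(\log\log d)^2)$.
\end{the``````latex
% Continuation of the same file. The last line above should read \end{theorem}.

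\section{(Near) Tightness of the Sample Complexity Bounds}\label{sec:lower}

The lower bounds in this section hold for every randomized estimator that sees its samples in full. Their proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:tree}
Let $n\ge1$ and $m\ge4n$ be integers, and let $d\ge2m^n$. For every estimator $\hat u$ based on $n$ samples, there is a $\frac1L$-cocoercive instance of Assumptions~\ref{as:affine}--\ref{as:lip} on which, with probability at least $1/2$,
\[
\|F(\hat u)\|\ge\frac{\min\{LD,\ \sigma(m/n)^{1/4}\}}{3(n+1)} .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
If $\epsilon\le LD/2$, then
\[
n^*\ge c\Big(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{LD}{\epsilon},\ \frac{\log d}{\log\log d+\log(1+\epsilon/\sigma)}\Big\}\Big).
\]
\end{corollary}

Elimination finds some approximate null vector of any wide matrix. Monotonicity is what turns that vector into a solution, and the mere existence of a nearby zero cannot replace it.

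\begin{proposition}\label{prop:nonmono}
Remove monotonicity from Assumption~\ref{as:affine}, and let $d\ge C$ and $L\ge C(\sigma+\epsilon)/D$. Then the sample complexity is at least $c\sqrt d\,\sigma^2/\epsilon^2$.
\end{proposition}

\begin{remark}[Solving the averaged system]\label{rem:plugin}
Let $q=d-1$, $u_0=0$, $\mu=\epsilon/D$, and $z\sim\mathcal N(0,I_q)$. For $(x,y)\in\rr^q\times\rr$, define
\[
\hF((x,y),z)=\Big(\mu x-\frac{\sigma z}{\sqrt{2q}},\ \ \mu y-\frac{\sigma\innp{z,x}}{\sqrt2D}\Big).
\]
Assumptions~\ref{as:affine} and~\ref{as:var} hold with $F(u)=\mu u$. At the zero of the average of $n$ samples, the last coordinate of $F$ equals $\sigma^2\|\bar z\|^2/(2\epsilon\sqrt q)$, where $n\|\bar z\|^2$ is chi-squared with $q$ degrees of freedom. This estimator therefore needs $\Omega(\sqrt d\,\sigma^2/\epsilon^2)$ samples.
\end{remark}

\section{Conclusion}

For affine monotone inclusions, a multi-point oracle removes the Lipschitz constant from the sample complexity, at an additive cost polylogarithmic in the dimension. Our bounds match up to constants when $\sigma\ge\epsilon\log^{5/2}d$. They match up to $(\log\log d)^3$ when $\epsilon/\mathrm{polylog}(d)\le\sigma\le c\epsilon/\log^3d$ and $LD/\epsilon\ge\log d$. In the remaining regimes they can differ by a power of $\log d$, and we have not determined the right power. We also do not know whether the results survive convex constraints, under which the candidate sets are no longer subspaces.

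\begin{thebibliography}{99}
\bibitem[Baird(1995)]{baird1995} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{Proc.~ICML}, 1995.
\bibitem[Cai et~al.(2022)]{cai2022} X.~Cai, C.~Song, C.~Guzm\'an, and J.~Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. In \emph{Proc.~NeurIPS}, 2022. arXiv:2203.09436.
\bibitem[Chen and Luo(2024)]{chen2024} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research}, 25(387):1--44, 2024.
\bibitem[Foster et~al.(2019)]{foster2019} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{Proc.~COLT}, 2019.
\bibitem[Kotsalis et~al.(2022)]{kotsalis2022} G.~Kotsalis, G.~Lan, and T.~Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. \emph{SIAM Journal on Optimization}, 32(3), 2022.
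\bibitem[Lai et~al.(2016)]{lai2016} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{Proc.~FOCS}, 2016.
\bibitem[Lee and Kim(2026)]{lee2026} S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
\bibitem[Maronna(1976)]{maronna1976} R.~A. Maronna. Robust M-estimators of multivariate location and scatter. \emph{Annals of Statistics}, 4(1), 1976.
\bibitem[Minsker(2017)]{minsker2017} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127, 2017.
\bibitem[Minsker(2018)]{minsker2018} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Annals of Statistics}, 46(6A), 2018.
\bibitem[Monteiro and Svaiter(2010)]{monteiro2010} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM Journal on Optimization}, 20(6), 2010.
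\bibitem[Park and Ryu(2022)]{park2022} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{Proc.~ICML}, 2022.
\bibitem[Polyak and Juditsky(1992)]{polyak1992} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4), 1992.
\bibitem[Solodov and Svaiter(1999)]{solodov1999} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Analysis}, 7(4), 1999.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.
\bibitem[Tyler(1987)]{tyler1987} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 15(1), 1987.
\bibitem[Yoon and Loizou(2026)]{yoon2026} T.~Yoon and N.~Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.
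\end{thebibliography}

\appendix

\section{Proofs deferred from Section~\ref{sec:affine}}\label{app:affine}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $R=\|u-u^*\|$, $\chi=g-F(u)$, and $\tilde\chi=\tilde g-F(v)$. By Assumption~\ref{as:near},
\begin{equation}\label{eq:noise}
\ee\|\chi\|^2\le\frac2S(\sigma_*^2+\eta^2R^2),\qquad
\ee[\|\tilde\chi\|^2\mid v]\le\frac3S(\sigma_*^2+\eta^2R^2+\eta^2\|h\|^2).
\end{equation}
Let $\cs$ be the success event of Theorem~\ref{thm:elim}, applied conditionally on $g$. Since $16\eta\sqrt{k/b}\le\lambda/8$, inequality~\eqref{eq:relative} holds on $\cs$ with $\theta=1/8$. We have
\[
F(v)+\lambda h=[F(v)-F(u)-Ah]+[(A+\lambda I)h+g]-\chi,
\]
so on $\cs$,
\[
\Big\|\frac{F(v)}\lambda+h\Big\|^2\le\Big(\frac{\|h\|}4+\frac\rho8+\frac{\|\chi\|}\lambda\Big)^2\le\frac3{16}\|h\|^2+\frac3{64}\rho^2+\frac3{\lambda^2}\|\chi\|^2 .
\]
Let $\ee'$ denote expectation over the last batch only. Expanding the square gives
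\[
\ee'\|u^+-u^*\|^2=R^2-\frac2\lambda\innp{F(v),v-u^*}-\|h\|^2+\Big\|\frac{F(v)}\lambda+h\Big\|^2+\frac{\ee'\|\tilde\chi\|^2}{\lambda^2}.
\]
Since $2\|v-u^*\|^2\ge R^2-2\|h\|^2$ and $\lambda\ge8\mu$, sharpness yields $\frac2\lambda\innp{F(v),v-u^*}\ge\frac\mu\lambda R^2-\frac14\|h\|^2$. Also $3\eta^2/(\lambda^2S)\le1/16$. The total coefficient of $\|h\|^2$ is thus at most $\frac14-1+\frac3{16}+\frac1{16}=-\frac12$. Multiplying by $\one_\cs$, taking expectations, and using~\eqref{eq:noise} and $\rho^2=\sigma_*^2/(\lambda^2S)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cs_t$ be the intersection of the events of Lemma~\ref{lem:step} for the first $t$ steps. Since $k^3e^{-k/2}\le11$ and $(d+1)e^{-k/2}\le e^{-6}$, the event $\cs_T$ fails with probability at most $0.03$.

Put $a_t=\ee[\one_{\cs_t}\|u_t-u^*\|^2]$. Here $\sigma_*=\sigma=\eta D$ and $\lambda^2S=2^{15}\eta^2k^3$, so Lemma~\ref{lem:step} gives
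\[
a_{t+1}+\frac12\ee[\one_{\cs_{t+1}}\|h_t\|^2]+D^2\le\Big(1+\frac{10}{2^{15}k^3}\Big)(a_t+D^2).
\]
As $a_0\le D^2$ and $T\le k^3$, the right side stays below $3D^2$. Hence $a_t\le2D^2$ and $\ee[\one_{\cs_{t+1}}\|h_t\|^2]\le4D^2$ throughout. By~\eqref{eq:noise}, the martingale differences $\one_{\cs_{t+1}}\tilde\chi_t$ have second moments at most $21\sigma^2/S$.

Because $F$ is affine, $F(\bar v)=\frac\lambda T(u_0-u_T)-\frac1T\sum_t\tilde\chi_t$. Using $T\le k^3$ again,
\[
\big(\ee[\one_{\cs_T}\|F(\bar v)\|^2]\big)^{1/2}\le\frac{\sqrt6\,\lambda D}{T}+\frac{\sqrt{21}\,\sigma}{\sqrt{TS}}\le\frac{320\,\sigma\sqrt k}{T\sqrt b}\le\frac\epsilon5 .
\]
Markov's inequality bounds the total failure probability by $0.03+0.04$. The number of samples is $6k^2bT$. If $T=\lceil X\rceil$, then $b=1$. Otherwise $T=k^3<X$ and $bT\le X^2/k^3+X$. In both cases, $6k^2bT\le6k^2(1+X+X^2/k^3)$.
\end{proof}

\section{Proofs deferred from Section~\ref{sec:sharp}}\label{app:sharp}

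\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Set $\ell=\lceil\log_2(5D/\epsilon)\rceil$, $\lambda=8L_1+2000k^3\mu$, and $T=\lceil5\lambda/\mu\rceil$, where $k$ is the least positive integer with $\ell T(d+1)e^{-k}\le1/20$. This $k$ has the stated order. In stage $j=1,\dots,\ell$, take $T$ steps $u\leftarrow u^+$ with
\[
b_j=\Big\lceil\frac{10\eta^2+20\sigma_*^2/D_j^2}{k^2\lambda\mu}\Big\rceil,\qquad D_j=2^{-j}D .
\]
Then $\lambda^2b_j\ge10\eta^2\lambda/(k^2\mu)\ge128^2\eta^2k$, so Lemma~\ref{lem:step} applies. With $a_t$ as in Appendix~\ref{app:affine}, each step of stage $j$ satisfies
\[
a_{t+1}\le\Big(1-\frac\mu{2\lambda}\Big)a_t+\frac{\mu D_j^2}{4\lambda}.
\]
If $a_t\le D_{j-1}^2$ at the start of the stage, then $a_t\le e^{-5/2}D_{j-1}^2+D_j^2/2\le D_j^2$ at its end. Since $D_\ell\le\epsilon/5$, the failure probability is at most $1/20+1/25$. Stage $j$ uses
\[
6k^2b_jT=\co\Big(\frac{k^2\lambda}\mu+\frac{\eta^2}{\mu^2}+\frac{\sigma_*^2}{\mu^2D_j^2}\Big)
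\]
samples, and summing over $j$ gives the bound.
\end{proof}

\section{Proofs deferred from Section~\ref{sec:low}}\label{app:low}

\subsection{Quantiles and blocks}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
(i) Let $s=\|\Sigma^{-1/2}\Delta\|$, which we may assume positive, and take unit vectors with $\Sigma^{-1/2}\Delta v=sw$. With $Y=\Sigma^{-1/2}X$,
\[
\innp{w,Q(\Sigma,X)w}=\max_y\big\{2\innp{w,Yy}-\|y\|^2-\|Yy\|^2\big\}.
\]
Choose $y=v/s$. Since $\ee Yv=sw$ and $\ee\|Yv\|^2\le s^2+1$, equation~\eqref{eq:quantile} gives $\gamma\ge1-2/s^2$. Hence $s\le2$.

(ii) We first compare the two quantiles deterministically. Choose a basis $w_1,\dots,w_d$ that is orthonormal for $\Sigma_2$ and orthogonal for $\Sigma_1$, and let $\lambda_a=\innp{w_a,\Sigma_1w_a}$. Then $\Sigma_2^{-1}=\sum_aw_aw_a^\top$ and $\Sigma_1^{-1}=\sum_a\lambda_a^{-1}w_aw_a^\top$. By Sylvester's law of inertia, $q=\pos(\Sigma_1-2\Sigma_2)$ is the number of indices with $\lambda_a>2$. Define
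\[
W_1=\sum_{\lambda_a>2}\lambda_a^{-1}w_aw_a^\top,\qquad W_2=\sum_{\lambda_a>2}w_aw_a^\top,\qquad\Pi_l=\Sigma_l^{1/2}W_l\Sigma_l^{1/2}\quad(l=1,2).
\]
Each $\Pi_l$ is an orthogonal projection of rank $q$. For any matrix $X$, put $H_l=X^\top W_lX$ and $C_l=I+X^\top(\Sigma_l^{-1}-W_l)X$, so that
\[
\tr[\Pi_lQ(\Sigma_l,X)]=\tr[H_l(H_l+C_l)^{-1}].
\]
The function $\tr[H(H+C)^{-1}]=\tr[I-C(H+C)^{-1}]$ is increasing in $H$, decreasing in $C$, and invariant under a common rescaling. Since $2H_1\preceq H_2$ and $2C_1\succeq C_2$,
\begin{equation}\label{eq:leverage}
\tr[\Pi_1Q(\Sigma_1,X)]\le\tr[\Pi_2Q(\Sigma_2,X)]\qquad\text{for every }X.
\end{equation}

Let $(\Sigma,\Pi)$ be the pair $(\Sigma_l,\Pi_l)$ for which $\Sigma_l$ is the quantile of $X$ itself. Then $\Sigma$ is deterministic. Write $Q=Q(\Sigma,X)$ and $\Xi=\frac1r\sum_{i=1}^rQ(\Sigma,X_i)-\ee Q$. Averaging~\eqref{eq:leverage} over the $r$ draws and using~\eqref{eq:quantile} for both quantiles gives
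\[
(\gamma+\zeta)(q-\tr W_1)\le\gamma(q-\tr W_2)+|\tr[\Pi\Xi]| .
\]
Since $2\tr W_1\le\tr W_2=\tr[\Pi_2\Sigma_2^{-1}]\le q$, it follows that $|\tr[\Pi\Xi]|\ge\zeta q/2$.

Now let $s=\zeta/4$ and $\psi(t)=\cosh(rst)-1$. This function is even, convex, and nonnegative, so Jensen's inequality gives
\[
\tr\psi(\Xi)\ge\tr[\Pi\psi(\Xi)]\ge q\,\psi(\zeta/2).
\]
From $0\preceq Q\preceq I$ and $e^t\le1+t+t^2$ on $[-1,1]$, we get $\log\ee e^{\pm s(Q-\ee Q)}\preceq s^2\ee Q$. By~\eqref{eq:cgf} and convexity,
\[
\ee\tr\psi(\Xi)\le\tr\big[e^{rs^2\ee Q}-I\big]\le(e^{rs^2}-1)\tr\ee Q\le e^{rs^2}\,\ee\|X\|_F^2 .
\]
Finally, $rs^2=r\zeta^2/16\ge1$, so $\psi(\zeta/2)=\cosh(2rs^2)-1\ge e^{2rs^2}/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Given also $\hM_\tau$, the matrices $X=(\hM_t-\hM_\tau)P_Z/\delta$ with $t>\tau$ are i.i.d.\ $1$-copies of $\Delta=(M-\hM_\tau)P_Z/\delta$. Let $\Sigma_i$ be the $(\gamma_i+\zeta)$-quantile of this conditional law, and note that $\gamma_J+\zeta<1/2$. We apply Lemma~\ref{lem:quantile} conditionally and then average over $\hM_\tau$, after which $\ee\|X\|_F^2\le2p\dim Z$.

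For $i=0$, inequality~\eqref{eq:quantile} gives $\ee\pos(\hS_0-4I)\le\frac13\ee\tr(\hS_0-I)\le\frac83p\dim Z$, which is within the claimed bound. For $i\ge1$, subadditivity of $\pos$ gives
\[
\pos(\hS_i-4\hS_{i-1})\le\pos(\hS_i-2\Sigma_{i-1})+\pos(\Sigma_{i-1}-2\hS_{i-1}).
\]
Since $r_i\zeta^2/16=2^i$, the right side has expectation at most $6p(e^{-2^i}+e^{-2^{i-1}})\dim Z$.

By Lemma~\ref{lem:quantile}(ii) and Markov's inequality, $\Sigma_J\preceq2\hS_J$ except with probability $6pe^{-2^J}\dim Z$. Part (i) then gives $\Delta\Delta^\top\preceq8\hS_J$. If $w$ is orthogonal to all flagged spaces, then $\innp{w,\hS_iw}\le4\innp{w,\hS_{i-1}w}$ for each $i$. Hence $\|\Delta^\top w\|^2\le8\cdot4^{J+1}\|w\|^2$, and the block is sound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Let $k=\lceil\log_{100}d\rceil+1$ and $p\le1/24$. We fix $J$, $T$, and $p$ below. For the analysis, let the algorithm run forever, with a superscript $t$ denoting the state after time $t$. Let $q_j^t$ be the dimension of the block opened at level $j$ at time $t$, and let $f_j^t$ be the sum of the dimensions flagged at that level and time.

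\paragraph{Changes propagate with bounded rank.} For subspaces, define
\[
\dist(U,U')=\rank(P_U-P_{U'})=\dim U+\dim U'-2\dim(U\cap U'),
\]
and put $\rho_j^t=\dist(R_j^t,R_j^{t-1})+\dist(K_j^t,K_j^{t-1})$, so that $\rho_0^t=0$. We claim that for $j,t\ge1$,
\begin{equation}\label{eq:cascade}
q_j^{t+1}\le\rho_{j-1}^t,\qquad\rho_j^t\le C(\rho_{j-1}^t+q_j^t+f_j^t).
\end{equation}
The first inequality holds because $Y_j^t\supseteq K_{j-1}^{t-1}$.

For the second, note that if two matrices differ by rank $q$, the intersection of their kernels has codimension at most $q$ in each. Their kernels are thus within distance $2q$, and by transposition so are their ranges. At time $t$, the matrices $N_j$ and $P_{B_j}$ change by rank at most $q_j^t$ and $f_j^t$. The space $R_j$ is the range of $P_{R_{j-1}}P_{B_j}$, and $U_j$ is the common kernel of $I-P_{K_{j-1}}$ and $(P_{R_{j-1}}-P_{R_j})N_j$. So both move by at most $C(\rho_{j-1}^t+q_j^t+f_j^t)$.

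By the choice of $K_j^t$, its intersection with $K_j^{t-1}$ has dimension $\min\{\dim K_j^t,\dim(K_j^{t-1}\cap U_j^t)\}$. Since $K_j^{t-1}\subseteq U_j^{t-1}$, this gives
\[
\dist(K_j^t,K_j^{t-1})\le2\dist(U_j^t,U_j^{t-1})+|\dim R_j^t-\dim R_j^{t-1}|,
\]
and~\eqref{eq:cascade} follows.

\paragraph{The cascades end.} Let $a=1/(4r_0)$. For a nonnegative random sequence $y=(y^t)_{t\ge1}$, write $[y]=\sum_te^{at}\,\ee y^t$. Since $ar_i=2^i/4$ and $\sum_{i\ge0}e^{-2^i/4}<2$, Lemma~\ref{lem:block} gives $[f_j]\le24p\,[q_j]\le[q_j]$. By~\eqref{eq:cascade} and $q_j^1\le d+1$,
\[
[q_j]\le e^a\big(d+1+[\rho_{j-1}]\big),\qquad[\rho_j]\le C\big([\rho_{j-1}]+2[q_j]\big).
\]
Induction on $j$ yields $\sum_j[q_j]\le H:=C_1^k(d+1)$, where $C_1\ge1$ is an absolute constant. In particular, $H$ does not depend on $J$ or $p$.

Let $J$ be the least integer with $2^J\ge\log(100H)$, and set $T=5r_J$ and $p=1/(2400T)$. Then $2^J=\co(\log d)$ and $T=\co(\log d\,(\log\log d)^2)$. The probability that any block is opened at a time $t\ge4r_J$ is at most $He^{-2^J}\le1/100$. By Lemma~\ref{lem:block}, the probability that any block is unsound is at most $6pHe^{-2^J}\le1/100$.

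\paragraph{No equations remain.} Put $B_0=\rr^d$. For $t\le T$, we have $q_j^t\le\dim K_{j-1}^{t-1}\le\dim B_{j-1}^T+1$. Lemma~\ref{lem:block} therefore gives
\[
\ee\dim B_j^T\le24p\sum_{t\le T}\ee q_j^t\le\frac1{100}\big(\ee\dim B_{j-1}^T+1\big).
\]
Thus $\ee\dim B_k^T\le100^{-k}d+1/99<0.03$, and $R_k^T=\{0\}$ except with this probability.

\paragraph{The output.} Suppose that none of the three failures occurs, which has probability at least $0.95$, and consider the state at time $T$. Every block has completed its tests and is sound. No block is opened at time $T+1$, so $x\in K_{j-1}\subseteq Y_j$ for every $j$. Moreover, $G_j=R_{j-1}\cap B_j^\perp$ and $P_{G_j}N_jx=0$. Level $j$ has at most $T$ blocks $Z$, which are mutually orthogonal. Writing $\tau(Z)$ for their opening times,
\[
\|P_{G_j}Mx\|\le\sum_Z\|P_{G_j}(M-\hM_{\tau(Z)})P_Zx\|\le6\cdot2^J\delta\sum_Z\|P_Zx\|\le6\cdot2^J\delta\sqrt T .
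\]
The spaces $G_j$ form an orthogonal decomposition of $\rr^d$, and $\delta=\eta\sqrt{2400T}$. Hence $\|Mx\|=\co(\eta\,2^JT\sqrt k)\le C\eta\log^3d$. The bound on $n^*$ follows from Lemma~\ref{lem:reduce} with $\eta=\sigma/D$ and $\lambda=2C\eta\log^3d$.\qed

\section{Proofs deferred from Section~\ref{sec:lower}}\label{app:lower}

Throughout this appendix, $u_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\emph{The operator.} The complete $m$-ary tree of depth $n$ has at most $2m^n\le d$ nodes. Assign a coordinate and an independent uniform sign $s_a$ to each node $a$. Define
\[
(Wu)_a=m^{-1/2}\sum_{b\text{ child of }a}s_as_bu_b,\qquad v_j=m^{-j/2}\sum_{a\text{ of depth }j}s_ae_a\quad(0\le j\le n),
\]
with $(Wu)_a=0$ at leaves and at unused coordinates. Then $\|W\|\le1$ and the $v_j$ are orthonormal. For $j<n$ we have $Wv_{j+1}=v_j$ and $W^\top v_j=v_{j+1}$, while $Wv_0=W^\top v_n=0$. Let
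\[
F(u)=\Lambda(u-Wu-\kappa v_n),\qquad\kappa=\frac D{\sqrt{n+1}},\qquad\Lambda=\frac13\min\Big\{L,\ \frac\sigma D\Big(\frac mn\Big)^{1/4}\Big\}.
\]
This operator is $\frac1{2\Lambda}$-cocoercive, hence $\frac1L$-cocoercive. It vanishes at $\kappa\sum_jv_j$, which has norm $D$.

\emph{The samples.} Let $p=1/\sqrt{mn}$ and $\theta=np=1/(mp)=\sqrt{n/m}\le1/2$. A sample marks each nonroot node $b$ independently with probability $p$, and $\chi_b$ is the indicator of the mark. Let $\omega_a$ be the indicator that neither $a$ nor any ancestor of $a$ is marked, divided by the probability of this event. That probability is at least $1-\theta$, so $\ee\omega_a^2\le2$ and $\mathrm{Var}(\omega_a)\le2\theta$. The sample replaces $W$ and $v_n$ by
\[
(\widehat Wu)_a=\omega_a\,m^{-1/2}\sum_{b\text{ child of }a}\frac{\chi_b}p\,s_as_bu_b,\qquad\hat v=m^{-n/2}\sum_{a\text{ leaf}}\omega_as_ae_a .
\]
Both are unbiased, since $\omega_a$ is independent of the marks on the children of $a$. The same independence gives
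\[
\mathrm{Var}\big((\widehat Wu)_a\big)\le\Big(\frac2{mp}+2\theta\Big)\sum_{b\text{ child of }a}u_b^2 .
\]
So $\ee\|(\widehat W-W)u\|^2\le4\theta\|u\|^2$, and $\ee\|\hat v-v_n\|^2\le2\theta$. The two errors occupy disjoint coordinates. The variance on the ball is therefore at most $5\theta\Lambda^2D^2\le\sigma^2$. Assumption~\ref{as:lip} holds because $\Lambda^2(4+4\theta)\le L^2$.

\emph{The root sign is hidden.} Label each edge $ab$ by $s_as_b$ and each leaf $a$ by $s_a$. A path from the root to a leaf carries $n+1$ labels. A sample reveals exactly one of them: that of the edge above the first marked node, or that of the leaf if the path has no mark.

Condition on the marks of all $n$ samples, and let $\mathcal C$ be the set of nodes joined to the root by revealed edges. No leaf in $\mathcal C$ has a revealed label, since its path would then have $n+1$ revealed labels. Flipping all signs in $\mathcal C$ thus leaves every sample unchanged and flips the sign of the root. Consequently $\innp{v_0,\hat u}\le0$ with probability at least $1/2$. In that case,
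\[
\sqrt{n+1}\,\|F(\hat u)\|\ge-\sum_{j=0}^n\innp{v_j,F(\hat u)}=\Lambda\big(\kappa-\innp{v_0,\hat u}\big)\ge\Lambda\kappa .
\]
This is the claimed bound for random signs, so it holds for some fixed choice of signs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Consider the two instances $\hF(u,z)=Lu+(\pm2\epsilon+\sigma z)e_1$, with $z$ standard normal. No point has operator norm at most $\epsilon$ for both. The Kullback--Leibler divergence between their $n$-sample laws is $8n\epsilon^2/\sigma^2$, so Pinsker's inequality gives $n^*\ge\max\{1,c\sigma^2/\epsilon^2\}$.

Next let $n\ge1$ be at most a small constant times the minimum in the statement, and take $m=\lceil n(6n)^4(1+\epsilon/\sigma)^4\rceil$. Then $\log(2m^n)\le Cn(\log\log d+\log(1+\epsilon/\sigma))\le\log d$. Both $LD$ and $\sigma(m/n)^{1/4}$ exceed $3(n+1)\epsilon$, so Theorem~\ref{thm:tree} gives $n^*>n$.
\end{proof}

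\begin{proof}[Proof of Proposition~\ref{prop:nonmono}]
Let $q=d-1$ and $n\ge1$, and suppose that $\nu=n\epsilon^2/\sigma^2\le c\sqrt q$. Draw $w$ uniformly from $\{\pm q^{-1/2}\}^q$. For $(x,y)\in\rr^q\times\rr$, let
\[
F(x,y)=\Big(\frac{\sigma}{D\sqrt{20n}}\,(x-Dw),\ \ \frac{4\epsilon}D\big(\innp{w,x}-D\big)\Big),
\]
which vanishes at $(Dw,0)$. In the first component, a sample replaces $w$ by $10nw$ with probability $\frac1{10n}$, and by $0$ otherwise. In the second, it independently keeps each coordinate of $w$ with probability $p=32\epsilon^2/(q\sigma^2)\le1$ and divides it by $p$. Each component has variance at most $\sigma^2/2$ on the ball, and Assumption~\ref{as:lip} holds.

Success requires $\|x\|\le D(1+\sqrt{20\nu})$ and $\innp{w,x}\ge3D/4$, and we may assume that the output always satisfies the first condition. With probability at least $9/10$, no sample reveals $w$ in the first component. Condition on this event, and let $N$ be the number of coordinates revealed in the second, so that $\ee N\le npq=32\nu$. The remaining signs are uniform given the data. Hence
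\[
\ee\innp{w,x}^2\le\ee\Big[\frac{N+1}q\|x\|^2\Big]\le\frac{(1+32\nu)(2+40\nu)}q\,D^2\le\frac{D^2}{10}
\]
for $c$ small and $q$ large. By Markov's inequality, the success probability is at most $\frac1{10}+\frac{16}{90}<\frac12$.
\end{proof}

\end{document}
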